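# WHAT IS THE NEXT ARRIVAL WORTH? ONLINE ACKNOWLEDGMENT WITH MAXIMUM LATENCY PER FLOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under the maximum-latency objective, a correct prediction of the next arrival makes online acknowledgment as easy as its offline version. We ask how much of this power remains when $k$ flows share the acknowledgments and each flow is charged its own maximum latency. The next arrival can then be predicted for the merged stream or separately for each flow. We determine the optimal deterministic competitive ratio in both cases.

With perfect predictions for the merged stream, the ratio is exactly $1+\sqrt{1-1/k}$. A second flow thus raises it from $1$ to about $1.707$. With perfect predictions for every flow, the ratio is

$$2-\bigl(1+\ln 2+o(1)\bigr)\frac{\ln\ln k}{\ln k}.$$

Both ratios tend to $2$, which is achievable without predictions, but per-flow predictions keep a given advantage for exponentially more flows. We also obtain matching bounds for weighted flows. All lower bounds persist when any fixed number of further arrivals is predicted.

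## 1 INTRODUCTION

A single acknowledgment often serves several parties. A connection may carry many streams, and one flush of a log may release many clients. Each party is blocked from the arrival of its own oldest pending request, regardless of how many more it has submitted since.

The online acknowledgment problem of Dooly et al. (2001) comes with two latency objectives. The objective $f_{\max}$ charges a batch for its oldest packet, as if all packets had one owner. The objective $f_{\text{sum}}$ charges every packet, as if no two had the same owner. They respond to information about the future in opposite ways. For $f_{\max}$, knowing the next arrival lowers the deterministic competitive ratio from $2$ to $1$. For $f_{\text{sum}}$, the ratio stays at $2$ even if any constant number of arrivals is known.

Anonymous (2027) builds on the first fact. That paper motivates $f_{\max}$ by blocking and fairness, proposes the next arrival as a realistic quantity to predict, and obtains consistency arbitrarily close to $1$. Since blocking and fairness usually involve more than one party, this raises a question: *what is a next-arrival prediction worth when $k$ flows share the acknowledgments, each paying its own maximum latency?*

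For $k>1$ the prediction has two natural meanings. A *merged* predictor announces the next packet of any flow. A *per-flow* predictor announces the next packet of each flow. The latter looks very strong. After every acknowledgment it reveals the entire latency curve of the coming batch, so no arrival can make that batch more expensive than expected. We show that an adversary can nevertheless force a ratio close to $2$, by concealing when flows *stop*.

**Contributions.** Flows may have weights, and $\alpha$ denotes the smallest weight divided by the total weight.

- For merged predictions, the optimal ratio is exactly $1+\sqrt{1-\alpha}$ for every choice of weights (Theorems 4.1 and 4.2). For $k$ equal flows, this is $2-(\frac12+o(1))/k$.
- For per-flow predictions, we design the algorithm Horizon. Its ratio is at most $2-(1+\ln2-o(1))\frac{\ln\ln k}{\ln k}$ for equal weights, and at most $2-(1+\ln 2-o(1))/k$ for arbitrary weights (Theorem 5.1).
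- Both guarantees of Horizon are optimal, including the constant $1+\ln 2$ (Theorem 6.1 and Corollary 6.2).
- The algorithms can be adapted to bounded prediction error, or protected against arbitrary error (Proposition 7.1).

## 2 RELATED WORK

**Online acknowledgment and latency objectives.** The closest results are the two lookahead theorems of Dooly et al. (2001) quoted above. They correspond to $k=1$ and $k\to\infty$ in our formula $1+\sqrt{1-1/k}$, and we know of no earlier result in between. Our lower bounds adapt their adversary, which reacts immediately after each acknowledgment. The proof of Theorem 4.1 examines the first moment at which an extra acknowledgment would have paid for itself, an idea from Karlin et al. (2001). Recently, Bhore et al. (2026) settled the deterministic ratio, up to constants, for general monotone batch delays without predictions. Lu et al. (2026) treat more general service costs, with one maximum delay charged per batch.

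**Lookahead.** Imreh & Németh (2007) consider acknowledgment when all arrivals in a time window are visible, and Christou et al. (2026) do so for a related batching problem. A window can contain arbitrarily many packets, whereas our predictors reveal a bounded number.

**Learning-augmented online algorithms.** Bamas et al. (2020) and Im et al. (2023) give algorithms with predictions for $f_{\text{sum}}$. Our prediction interface and error measure are those of Anonymous (2027). Paging offers a parallel to our question. Next-request predictions make unweighted paging easy (Lykouris & Vassilvitskii, 2021) but do not suffice for weighted paging (Jiang et al., 2020), where their value depends on the number of weight classes (Bansal et al., 2022).

**Our focus.** With one flow, perfect predictions give the optimum, and the difficulty lies in handling errors. With several flows, the best possible consistency is itself the unknown. We determine it for deterministic algorithms and leave randomized algorithms open.

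## 3 MODEL AND PRELIMINARIES

There are $k$ flows with known positive weights $w_1,\dots,w_k$. Let $W=\sum_i w_i$ and $\alpha=\min_i w_i/W$. An input is a finite set of packets, each with a flow and a positive arrival time. Simultaneous arrivals are allowed.

An acknowledgment at time $t$ clears all packets that have arrived by time $t$. It costs $1$, plus, for each flow $i$ in the batch, $w_i$ times the delay of that flow's oldest packet. Equivalently, latency accrues at a rate equal to the total weight of the flows with a pending packet. For $k=1$ this is $f_{\max}$, up to scaling.

**Performance measures.** An algorithm is $r$-competitive if $\mathrm{ALG}\le r\cdot\mathrm{OPT}$ on every input. Our lower bounds hold even if an additive constant is permitted.

**Learning-augmented model.** At every time $t\ge0$, *merged predictions* give the first arrival time after $t$, and *per-flow predictions* give this time for each flow. The value $\infty$ means that there is no such arrival. Predictions of *depth $J$* reveal the next $J$ packets of the merged stream or of each flow, respectively. Our algorithms use depth one. Predictions are exact until Section 7.

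**Notation.** Let $N(s,t)$ be the total weight of the flows with an arrival in $(s,t]$, and let

$$D(s,t)=\int_s^t N(s,u)\,du.$$

This is the latency accrued by time $t$ if the last acknowledgment was at $s$. Per-flow predictions reveal the functions $N(s,\cdot)$ and $D(s,\cdot)$ at time $s$. For $T\le\infty$, define the optimum of the window $(s,T)$ by

$$V(s,T)=\min\{\,j+D(s,v_1)+D(v_1,v_2)+\dots+D(v_j,T)\;:\;j\ge0,\ s<v_1<\dots<v_j<T\,\}.$$

The minimum is attained with the $v_i$ at arrival times, and $\mathrm{OPT}=V(0,\infty)$. The following facts are immediate.

- **(F1)** $N(s,t)$ is nonincreasing in $s$ and nondecreasing in $t$. For $s\le t\le u$, we have $N(s,u)\le N(s,t)+N(t,u)$.
- **(F2)** For $v\le s$, the difference $D(v,u)-D(s,u)$ is nondecreasing in $u\ge s$. In particular, $D(v,u)\ge D(v,s)+D(s,u)$.
- **(F3)** $D(t,T)$ is nonincreasing and right-continuous in $t$.
- **(F4)** Every schedule pays at least $V(s,T)$ during $[a,T)$, where $a$ is the first arrival after $s$. Moreover, $V(s,T)\ge\min\{1,D(s,T)\}$, and $V(s,u)\ge V(s,t)+V(t,u)$ for $s\le t\le u$.

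By (F4), the classical rule of acknowledging whenever the pending latency reaches $1$ is $2$-competitive for every $k$.

## 4 PREDICTING THE MERGED STREAM

In this section, let $\beta=\sqrt{1-\alpha}$ and $r=1+\beta$. Let $a_1<\dots<a_n$ be the distinct arrival times, and let $a_{n+1}=\infty$.

> **Certify Algorithm**
>
> Let $s$ be the time of the latest acknowledgment, initially $0$. At time $a_j$, acknowledge if and only if $1+D(s,a_j)\le r\cdot V(s,a_{j+1})$.

The right-hand side depends only on the past and on the time $a_{j+1}$.

**Theorem 4.1.** *With merged predictions, Certify is $(1+\sqrt{1-\alpha})$-competitive.*

*Proof.* Consider a batch that begins at time $a$ and is acknowledged at $a_j$. By (F4), it costs at most $r$ times what OPT pays during $[a,a_{j+1})$. These intervals are disjoint, so we only need to show that every batch is eventually acknowledged.

Suppose that packets arrive after $s$ but the rule never fires. Let $u$ be the first time at which some $a_i\in(s,u)$ satisfies

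$$D(s,u)=D(s,a_i)+1+D(a_i,u).\tag{1}$$

Such a time exists, as the choice $i=n$ shows. For $u'\le u$, deleting the first acknowledgment from a schedule for $(s,u')$ never raises its cost, so $V(s,u')=D(s,u')$. Choose $j$ with $a_j<u\le a_{j+1}$. Then $V(s,a_{j+1})\ge D(s,u)$. If $i=j$, equation (1) shows that the rule fires at $a_j$.

If $i<j$, put $g=D(s,a_{i+1})-D(s,a_i)$ and $v=D(s,u)-D(s,a_{i+1})$. The rule failed at $a_i$, so $1+D(s,a_i)>r(D(s,a_i)+g)$, and hence $g<1/r$. From time $a_{i+1}$ on we have $N(a_i,\cdot)\ge\alpha W$, so $D(a_i,u)\ge\alpha v$. Now (1) gives $g+v\ge1+\alpha v$, that is,

$$\beta^2v\ge 1-g>\beta/r.$$

Thus $\beta>0$, and

$$D(s,u)\ge1+\alpha v>1+\frac{1-\beta^2}{\beta r}=\frac1\beta.$$

Therefore $1+D(s,a_j)\le 1+D(s,u)\le rD(s,u)$, and again the rule fires at $a_j$. □

No algorithm does better, even with more lookahead.

**Theorem 4.2** (Appendix §A.1)**.** *For all weights and every $J$, no deterministic algorithm with merged predictions of depth $J$ has competitive ratio below $1+\sqrt{1-\alpha}$.*

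**Proof sketch.** All flows send a packet, and a silence of length $1/(rW)$ follows. Acknowledging during the silence costs $r$ times as much as waiting through it. If the algorithm waits, the lightest flow sends a dense stream that uses up the lookahead and hides the next burst.

## 5 HORIZON: AN ALGORITHM FOR PER-FLOW PREDICTIONS

Horizon distinguishes three situations. If substantial weight keeps arriving during a batch, OPT cannot avoid all of the latency, and a slightly longer alarm beats the ratio $2$. If little weight keeps arriving, the next batch is much lighter, and this cannot happen many times in a row. The exception is an approaching heavy burst. The predictions reveal such a burst in advance, so the algorithm can plan for it and save a constant.

The algorithm has parameters $0<\varepsilon\le\delta\le1/100$ and a positive integer $m$. Put

$$\theta=\delta^2,\qquad \gamma=\frac{1+\ln2}{m},\qquad \psi(u)=\tfrac12\max\{1,e^{\gamma u-1}\},\qquad \varphi_i=\min\{1,\psi(i)+\delta\}.$$

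Note that $\psi(m)=1$. Time is divided into *epochs*, and each epoch into *phases* numbered from $1$. A phase has a start time $s$ and an *allowance* $d\in[\frac12+\delta,1]$. The first phase of an epoch has $d=1$, and the first epoch starts at time $0$. An epoch is started only if some packet is still to come.

> **Horizon Algorithm (phase $i$ of an epoch)**
>
> Define times $p<u_0<q$ by $D(s,p)=\delta$, $D(s,u_0)=d-\delta$ and $D(s,q)=d+\varepsilon$. Perform the first two steps at time $p$.
>
> 1. **Choose the alarm.** If $D(p,q)\ge\varepsilon$, the phase is *busy*: set $d'=1$ and $\ell=d+\varepsilon$. Otherwise it is *quiet*: set $d'=\varphi_{i+1}$ and $\ell=d+d'-1$.
> 2. **Choose the horizon.** Write $\nu_j=N(p,u_j)$. If $\nu_0=0$, set $T=u_0$. Otherwise define $u_{j+1}=u_j+\theta/\nu_j$, and let $T$ be the first $u_j$ with $\nu_{j+1}\ge\nu_j/\theta$. If there is none, set $T=\infty$.
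> 3. **Wait** until the first time $t\ge p$ with $D(s,t)\ge\min\{\ell,D(t,T)\}$. Put $h=D(s,t)$ and $f=D(t,T)$.
> 4. **Continue** if $f>1+\varepsilon$: acknowledge at $t$, and start phase $i+1$ at $t$ with allowance $d'$.
> 5. **Close** otherwise: acknowledge at $t$, unless $t>p$ and $D(s,T)\le1+h+f$. Send nothing more until $T$, where the epoch ends and the next one may start.

The time $t$ exists by (F3), and $t\le T$. Every quantity is known when it is needed. Also, $2\delta\le\ell\le1+\varepsilon$ and $h\le\ell$, with $h=\ell$ whenever $f>h$. In particular, $h=\ell$ in every phase that continues. The allowance of phase $i$ is at least $\varphi_i$. Each phase contains an arrival, so there are finitely many phases.

### 5.1 Competitive Analysis of Horizon

**Theorem 5.1.** *With per-flow predictions and suitable parameters, the competitive ratio of Horizon is at most*

$$\begin{cases}2-(1+\ln2-o(1))\dfrac{\ln\ln k}{\ln k}&\text{for equal weights,}\\[2mm] 2-(1+\ln2-o(1))\dfrac1k&\text{for arbitrary weights,}\end{cases}$$

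*where $o(1)$ refers to $k\to\infty$ and does not depend on the weights.*

Fix an epoch starting at time $S$, and write $X(u)=V(S,u)$. For now we ignore packets that are already pending at $S$. To classify offline schedules by their last acknowledgment, define

$$Z(S,u)=D(S,u),\qquad Z(v,u)=X(v)+1+D(v,u)\quad\text{for }S<v\le u.$$

Then $Z(v,u)\ge X(u)$, and for $u>S$ equality holds for some $v<u$.

We give each phase a number $x$, a lower bound on the offline cost so far. The first phase has $x=0$. A continuing phase increases $x$ by

$$y=1-d+\ell=\begin{cases}1+\varepsilon&\text{if it is busy,}\\ d'&\text{if it is quiet.}\end{cases}$$

Let $B$ count the earlier busy phases of the epoch.

**Lemma 5.2.** *In every phase:*

1. *$X(s)\ge x$;*
2. *$Z(v,u)\ge x+1-d+D(s,u)$ for all $v\in[S,s]$ and $u\ge p$;*
3. *the earlier phases of the epoch cost $2x+1-d-\varepsilon B$ in total.*

*Moreover, if $h=\ell$, then*

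$$X(t)\ge x+y,\qquad Z(v,u)\ge x+y+1-d'+D(t,u)\quad\text{for }v\in[S,t],\ u\ge q.\tag{2}$$

*Proof.* Claims 1–3 hold in the first phase. Assume that they hold in the current one. Claim 1 and (F4) give

$$Z(v,u)\ge x+1+\min\{1,D(s,v)\}+D(v,u)\qquad\text{for }v>s.\tag{3}$$

Suppose that $h=\ell$. We first prove (2).

**Case (I): Busy phase.** Here $t=q$. For $v\le s$, claim 2 gives $Z(v,q)\ge x+1+\varepsilon$. For $v>s$, inequality (3) gives the same bound, because $D(s,v)\ge\delta\ge\varepsilon$ if $v\ge p$, and $D(v,q)\ge D(p,q)\ge\varepsilon$ if $v<p$. Hence $X(t)\ge x+y$. By (F2), $Z(v,u)\ge X(t)+D(t,u)$ for $v\le t$. This proves (2), since $d'=1$.

**Case (II): Quiet phase.** Here $p<t<q$. For $v\le s$, claim 2 gives $Z(v,t)\ge x+y$. For $v>s$, inequality (3) gives $Z(v,t)\ge x+1\ge x+y$. Hence $X(t)\ge x+y$.

It remains to show that $Z(v,u)\ge x+1+D(t,u)$ for $v\le t$ and $u\ge q$. For $v>s$, this follows from (3). For $v\le s$, it follows from claim 2, because (F2) yields

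$$D(s,u)-D(t,u)\ge D(s,q)-D(t,q)\ge(d+\varepsilon)-\varepsilon=d.$$

*Induction step.* If the phase continues, then $D(t,q)<\delta$ in both cases, so the time $p$ of the next phase is later than $q$. Thus (2) gives claims 1 and 2 for the next phase. The current phase costs $1+\ell$. The quantity $2x+1-d$ increases by $2y+d-d'=1+\ell+(y-d')$, where $y-d'$ is $\varepsilon$ for a busy phase and $0$ for a quiet one. This gives claim 3. □

So each busy phase saves $\varepsilon$ against twice the optimum, and quiet phases break even. We next show that closing saves a constant.

**Lemma 5.3.** *If the epoch closes in phase $n$, its cost is at most $2X(T)-\varepsilon B-\varphi_n+4\delta$.*

*Proof.* Let $z$ be the cost of the closing phase, and let $G=X(T)-x$. Both $d$ and $d'$ are at least $\varphi_n$. By Lemma 5.2(3), it therefore suffices to prove that

$$E:=2G-z-1+d\ \ge\ \min\{d,d'\}-4\delta.$$

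Since $D(s,T)\ge d-\delta$, Lemma 5.2(2) and inequality (3) give $G\ge1-\delta$.

If $t=p$, then $f\le h=\delta$, so $z\le1+2\delta$ and $E\ge d-4\delta$. Assume from now on that $t>p$. Then $z=\min\{D(s,T),1+h+f\}$. Choose $v<T$ with $X(T)=Z(v,T)$.

- *(a)* Suppose $v\le s$. Then $G\ge1-d+D(s,T)\ge1-d+z$, so $E\ge G\ge1-\delta$.
- *(b)* Suppose $v>s$ and $f\le h$. If $v\ge t$, then $D(s,v)\ge h$. If $v<t$, the minimality of $t$ gives $D(v,T)\ge D(u,T)>D(s,u)$ for all $u\in[\max\{v,p\},t)$, so $D(v,T)\ge h$. In either case (3) gives $G\ge1+\min\{1,h\}\ge 1+h-\varepsilon$. As $z\le1+2h$, we get $E\ge d-2\varepsilon$.
- *(c)* Suppose $v>s$ and $f>h$. Then $h=\ell$, so (2) applies. Also $T\ge q$: a busy phase has $t=q$, and a quiet phase has $D(p,T)\ge f>\delta>D(p,q)$. If $v\le t$, then (2) gives $G\ge1+f$. If $v>t$, then $G\ge X(t)-x+1\ge1+y$. Hence
$$E\ge2+2\min\{f,y\}-(1+\ell+f)-1+d=1-|f-y|.$$
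Finally, $y-f\le y-\ell=1-d$ and $f-y\le1+\varepsilon-d'$. Thus $E\ge\min\{d,d'-\varepsilon\}$. □

The horizon is chosen to make two further statements true. First, the weight arriving just after $T$ is so large that packets left pending at $T$ are cheap to carry over.

**Lemma 5.4** (Appendix §A.2)**.** *Packets pending at the start of an epoch add at most $36\delta$ to its cost. No packet is pending after the last epoch.*

Second, weight cannot build up quickly before the horizon. Call $R=N(s,q)$ the *load* of a phase, and let $C=2\theta^{-(6/\theta+3)}$. This constant depends only on $\delta$.

**Lemma 5.5** (Appendix §A.3)**.** *If a phase of load $R$ continues, the next phase has load at most $CR$. If the phase is also quiet, the next load is at most $(C\varepsilon/\delta)R$.*

*Proof of Theorem 5.1.* Fix $\delta$ and let $k$ be large. Consider an epoch with $Q$ quiet and $B$ busy continuing phases, so that it closes in phase $n=Q+B+1$. We first choose $\varepsilon$, $m$ and a number $c\ge1$ such that every epoch satisfies

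$$Q\le m+cB,\qquad (c+2)\gamma\le\varepsilon\le\delta.\tag{4}$$

*Equal weights.* Let $\mu=\ln\ln k/\ln k$. Take $\varepsilon=6\mu$, $c=1$ and

$$m=\left\lceil\frac{\ln k}{\ln(\delta/(C\varepsilon))}\right\rceil=\frac{1+o(1)}{\mu}.$$

Any two loads differ by a factor of at most $k$, so Lemma 5.5 gives $(\delta/(C\varepsilon))^Q\le kC^B$. For large $k$ we have $\delta/(C\varepsilon)\ge C$, and $3\gamma\le\varepsilon\le\delta$ because $3(1+\ln2)<6$. This proves (4).

*Arbitrary weights.* Take $\varepsilon=\delta/(3C)$, $c=1+\log_2C$ and $m=k$. A *chain* is a sequence of nonzero subset sums of the weights, each more than twice its predecessor. Sort the weights increasingly, and let $P_i=w_1+\dots+w_i$. A subset sum in $(P_{i-1},P_i]$ uses a weight of index at least $i$, so it is at least $\max\{P_{i-1},w_i\}\ge P_i/2$. Hence a chain has at most one term in each such interval, and at most $k$ terms overall.

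Let the *rank* of a load $R$ be the greatest length of a chain with all terms at most $R$. Loads are themselves subset sums. By Lemma 5.5, a quiet phase divides the load by at least $3$, and so lowers the rank by at least $1$. A busy phase raises the rank by at most $c$. Thus (4) holds for large $k$.

*Comparing the saving with the cost.* In the closing phase, $x\le B+\sum_{i=2}^n\varphi_i$. Let $j=\min\{n,m\}$. Direct integration gives $\int_0^j\psi\le\psi(j)/\gamma\le\varphi_n/\gamma$, and (4) gives $n-j\le1+(c+1)B$. We bound $\varphi_i$ by $\psi(i)+\delta$ for $i<j$, and by $1$ for $i\ge j$. This yields

$$x\le\varphi_n/\gamma+\delta m+2+(c+2)B.$$

Put $\Gamma=\varphi_n+\varepsilon B\ge\frac12$. By (4), we obtain $\gamma x\le\Gamma+3\delta$.

Let $A$ be the full cost of the epoch, including the packets pending at its start. The closing phase costs at most $3+2\varepsilon$, so Lemmas 5.2 and 5.4 give $A\le2x+4$. Thus $\gamma A/2\le\Gamma+4\delta$. By Lemmas 5.3 and 5.4,

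$$2V(S,T)-A\ \ge\ \Gamma-40\delta\ \ge\ (1-88\delta)(\Gamma+4\delta)\ \ge\ (1-88\delta)\,\frac{\gamma A}{2}.$$

Summing over the epochs and using (F4), we conclude that

$$\frac{\mathrm{ALG}}{\mathrm{OPT}}\le\frac{2}{1+(1-88\delta)\gamma/2}\le2-(1-88\delta)\gamma+\gamma^2.$$

For each fixed $\delta$, this holds for all large $k$. Letting $\delta$ tend to $0$ sufficiently slowly with $k$ proves the theorem. □

## 6 LIMITATIONS OF PER-FLOW PREDICTIONS

A per-flow predictor leaves no doubt about when a flow will next become pending. It does not say how long a dense stream will go on. The end of a stream forces one more acknowledgment, just as a new packet would. If the stream is light enough, it costs the adversary almost nothing in the meantime.

**Theorem 6.1** (Appendix §A.4)**.** *Suppose the flows include $m\ge3$ disjoint nonempty groups whose total weights $W_1,\dots,W_m$ satisfy $\sum_{j>i}W_j\le\xi W_i$ for all $i$, where $\xi\le1/8$. Then, for every $J$, every deterministic algorithm with per-flow predictions of depth $J$ has competitive ratio at least*

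$$2-\frac{1+\ln2}{m-1}-4\xi.$$

**Proof sketch.** All groups send dense streams. The heaviest stops at once, and one more stops after each acknowledgment. Let $F_n$ be the offline cost if all remaining groups stop together with the $n$th. A ratio below $2-g$ forces $F_n-F_{n-1}>gF_n$. But $F_n\ge n/2$, and the increments are at most $1$. So $F_n$ reaches $1/(2g)$ within about $1/g$ steps, and reaches the impossible value $1/g$ within $(\ln2)/g$ more. The function $\psi$ in Horizon follows the same two stages.

**Corollary 6.2.** *With per-flow predictions of any fixed depth, the optimal deterministic competitive ratio for $k$ equal flows is*

$$2-(1+\ln2+o(1))\frac{\ln\ln k}{\ln k}.$$

*The supremum of the optimal ratio over all choices of $k$ weights is $2-(1+\ln2+o(1))/k$.*

*Proof.* Theorem 5.1 gives the upper bounds. For equal weights, let $b=\lceil\ln k\rceil$ and $m=\lfloor\ln k/\ln b\rfloor$, and put $b^{m-i}$ flows in group $i$. This uses at most $k$ flows, and Theorem 6.1 applies with $\xi=1/(b-1)=o(1/m)$. For the second statement, use $m=k$ single flows of weights $k^{-2i}$, with $\xi=1/(k^2-1)$. □

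These estimates are asymptotic, and the constant $C$ in Lemma 5.5 is very large. The exact per-flow ratio for small $k\ge2$ remains open.

## 7 INACCURATE PREDICTIONS

Suppose now that each stream, merged or individual, receives an estimate $\hat a_{j+1}$ of its next arrival at time $a_j$, and receives $\hat a_1$ at time $0$. Two standard devices carry our results over. The first transfers a schedule between nearby inputs, as Christou et al. (2026) do for batching. The second falls back on the classical rule. We do not claim that the resulting error dependence is optimal.

**Proposition 7.1** (Appendix §A.5)**.** *In either prediction model, suppose some algorithm is $r$-competitive with exact predictions, where $r\le2$.*

1. *If all errors $|\hat a_j-a_j|$ are at most a known $\eta$, then the ratio $r(1+2W\eta)^2$ is achievable.*
2. *Some algorithm is $r$-competitive with exact predictions and costs at most $2\,\mathrm{OPT}+2k+3$ with arbitrary predictions.*

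## A OMITTED PROOFS

### A.1 Proof of Theorem 4.2

The case $k=1$ is trivial, so assume $\alpha\le\frac12$. Scale time so that $W=1$. Let $\beta=\sqrt{1-\alpha}$ and $r=1+\beta$, and fix a small $\Delta>0$.

The input consists of rounds. Measure time from the start of a round. At time $0$, every flow sends a packet. A lightest flow then sends packets at the *ticks* $1/r,\ 1/r+\Delta,\ 1/r+2\Delta,\dots$. Let $y\ge0$ be the time of the algorithm's first acknowledgment in the round. The next round starts at the $(J+1)$st tick after $y$. This agrees with all predictions given up to time $y$. If the algorithm never acknowledges, ending the stream late enough forces a ratio arbitrarily close to $1/\alpha\ge2$.

The algorithm pays at least $1+y$ in the round. An offline schedule may send nothing in the round, or acknowledge at its start. With $\bar y=\max\{y,1/r\}$, it therefore pays at most

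$$\min\{\bar y,\ 1+\alpha(\bar y-1/r)\}+(J+1)\Delta=\min\{\bar y,\ \beta+\alpha\bar y\}+(J+1)\Delta,$$

where we used $\alpha/r=1-\beta$. There are three cases.

- If $y\le1/r$, then $1+y\ge1=r\bar y$.
- If $1/r\le y\le1/\beta$, then $1+y\ge ry$.
- If $y\ge1/\beta$, then $1+y\ge r(\beta+\alpha y)$, because equality holds at $y=1/\beta$ and $r\alpha\le1$.

The adversary ends the input after many rounds, which costs the offline schedule one more acknowledgment. The algorithm pays at least $1$ per round, so letting $\Delta\to0$ proves the bound for any additive constant. □

### A.2 Proof of Lemma 5.4

For an epoch starting at $S$, let $P$ be the weight of the flows pending at $S$, and define $\tau$ by $D(S,S+\tau)=4$. By time $S+\tau$, the first phase has either acknowledged or ended the epoch. Indeed, $h\le1+\varepsilon$, and closing without an acknowledgment requires $D(S,T)\le1+h+f\le4$. It therefore suffices to prove $P\tau\le36\delta$, which we do by induction. The first epoch has $P=0$.

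Consider the closing phase of an epoch. If $T=\infty$, the finiteness of $f$ means that no packet arrives after $t$, and $D(s,T)=\infty$ forces an acknowledgment at $t$. If $\nu_0=0$, then $D(p,T)=0$, so the algorithm acknowledges at $t=p$. In both cases nothing is pending at the end of the epoch.

Otherwise $T=u_j$ for some $j$, and $\nu:=\nu_j=N(p,T)$ is positive. By (F1),

$$N(T,u_{j+1})\ge\nu_{j+1}-\nu\ge\nu(1-\theta)/\theta>0.$$

So another epoch follows. Denoting its values by $P'$ and $\tau'$, we have

$$\tau'\le\frac\theta\nu+\frac{4\theta}{(1-\theta)\nu}\le\frac{6\theta}{\nu}.$$

If the closing phase acknowledges, then $P'\le N(t,T)\le\nu$.

If it does not, then $t>p$, so $\delta<D(p,T)\le\nu(T-p)$. The flows pending at $p$ have total weight at most $5/(T-p)$. To see this, note that $N(s,p)(T-p)\le D(s,T)\le4$. If packets from before the epoch are still pending, the closing phase is the first phase, and $P(T-p)\le P\tau\le1$. Hence $P'\le5\nu/\delta+\nu\le6\nu/\delta$.

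In both cases $P'\tau'\le36\theta/\delta=36\delta$. □

### A.3 Proof of Lemma 5.5

The phase continues, so $\nu_0>0$. Let $q'$ be the time $q$ of the next phase, and let $R'=N(t,q')$ be its load. Since $D(t,q')=d'+\varepsilon<f$, we have $q'<T$. Call $[u_j,u_{j+1})$ the $j$th *step*. By the choice of $T$, every step that starts by time $q'$ satisfies $\nu_{j+1}<\nu_j/\theta$.

Each complete step adds at least $\theta$ to $D(p,\cdot)$, and $D(p,t)\le2$. So at most $2/\theta$ steps are complete by time $t$, and

$$M:=\max\{\nu_0,N(p,t)\}\le\nu_0\,\theta^{-(2/\theta+1)}.$$

Call a step *heavy* if $\nu_j\ge2M$. A heavy step starts after $t$, and (F1) gives $N(t,u_j)\ge\nu_j-M\ge\nu_j/2$. It therefore adds at least $\theta/2$ to $D(t,\cdot)$. As $D(t,q')\le2$, at most $4/\theta$ heavy steps are complete by time $q'$.

If no heavy step starts by $q'$, then $N(p,q')\le2M/\theta$. Otherwise the first heavy step has $\nu_j<2M/\theta$, and at most $4/\theta+1$ heavy steps start by $q'$. In either case,

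$$R'\le N(p,q')\le2M\,\theta^{-(4/\theta+2)}\le C\nu_0.$$

The first claim follows because $\nu_0\le R$. In a quiet phase,

$$\nu_0(q-u_0)\le D(p,q)<\varepsilon\qquad\text{and}\qquad R(q-u_0)\ge D(s,q)-D(s,u_0)\ge\delta.$$

Thus $\nu_0\le\varepsilon R/\delta$, which gives the second claim. □

### A.4 Proof of Theorem 6.1

Let $g=(1+\ln2)/(m-1)<1$, and fix a small $\Delta>0$. Constants hidden in $O(\Delta)$ depend only on $m$, $J$ and $W$. The input consists of many rounds, whose number and start times are fixed in advance.

**One round.** Ticks are spaced $\Delta$ apart from the start of the round. Every flow in the $m$ groups sends a packet at each tick, up to and including the tick at which its group stops. Group $1$ stops at the $J$th tick, which we call $z_1$.

Given $z_i$, let $y_i$ be the first time $y\ge z_i$ at which the algorithm acknowledges or $W_i(y-z_i)=4m$. We call the latter event a *timeout*. Group $i+1$ then stops at $z_{i+1}$, the $J$th tick after $y_i$. Put $\lambda_i=W_i(z_{i+1}-z_i)$, and define

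$$A_n=n+\sum_{i<n}\lambda_i,\qquad F_0=0,\quad F_1=1,\quad F_{n+1}=1+\min\{F_n,\ F_{n-1}+\lambda_n\}.$$

If $y_i$ is a timeout, or if $A_{i+1}\ge(2-g)F_{i+1}$, the adversary *finishes* the round by stopping all remaining groups at $z_{i+1}$ as well.

These decisions are made at time $y_i$, and they agree with all predictions given until then. A stopping flow reveals only its first $J$ packets of the next round, and those are fixed in advance. Timeouts bound the length of a round, so the start times can be chosen to leave a silence of length at least $1/W_m$ after each round.

**The round finishes at some $z_n$ with $n\le m$.** The recurrence gives $F_{n+1}\le F_n+1$ and $F_{n+1}\le F_{n-1}+1+\lambda_n$. By induction,

$$n/2\le F_n\le n\qquad\text{and}\qquad F_n+F_{n-1}\le A_n.$$

Suppose that $A_n<(2-g)F_n$ for all $2\le n\le m$. Then $F_{n-1}<(1-g)F_n$ for these $n$, and in particular $gF_m<F_m-F_{m-1}\le1$. On the other hand, $j=\lceil1/g\rceil$ is at most $m$, and

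$$F_m\ge e^{g(m-j)}F_j\ge\frac{e^{g(m-1)-1}}{2g}=\frac1g.$$

This is a contradiction.

**Offline cost.** Suppose the round finishes at $z_n$, and let $L=\sum_{i<n}\lambda_i$. Consider schedules that acknowledge at some of the times $z_1,\dots,z_n$, including $z_n$, and never skip two consecutive ones. During $(z_i,z_{i+1})$, the groups before $i$ have been cleared. Group $i$ costs $\lambda_i$ if $z_i$ was skipped, and nothing otherwise. The groups after $i$ cost at most $\xi\lambda_i$.

The number $F_n$ is the minimum, over these schedules, of the number of acknowledgments plus the sum of $\lambda_i$ over the skipped times. So the round can be served for at most $F_n+\xi L+O(\Delta)$.

**Online cost.** Group $i$ is pending throughout $[z_i,y_i)$, so the algorithm pays latency at least $L-O(\Delta)$ before $z_n$.

- If there was a timeout, then $L\ge4m\ge4F_n$, and the offline cost is at most $3L/8+O(\Delta)$.
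- Otherwise the algorithm acknowledges at $y_1,\dots,y_{n-1}$. From $z_n$ until the next round it pays at least $1$ more, by acknowledging or by waiting. Its cost is therefore at least $A_n-O(\Delta)$, while the offline cost is at most $\bigl(\frac1{2-g}+\xi\bigr)A_n+O(\Delta)$.

Every round costs the algorithm at least $1$. Taking many rounds and letting $\Delta\to0$ shows that, for any additive constant, the competitive ratio is at least

$$\frac{2-g}{1+2\xi}\ge2-g-4\xi.\qquad\square$$

### A.5 Proof of Proposition 7.1

*Part 1.* Take a feasible schedule, and move every packet earlier by at most $2\eta$. The schedule remains feasible. Consider one of its acknowledgments, at time $t$, and a flow whose oldest packet in that batch now arrives at time $a$. Before the move, this flow was pending throughout $(a+2\eta,t)$, if that interval is nonempty. Each acknowledgment thus gains at most $2W\eta$ in latency, and the total cost grows by a factor of at most $1+2W\eta$.

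In each stream, define virtual arrival times $b_j=\eta+\max_{i\le j}\hat a_i$. Then $a_j\le b_j\le a_j+2\eta$. By time $b_j$, both the flow of packet $j$ and the time $b_{j+1}$ are known. We can therefore run the given algorithm on the virtual input with exact predictions, and copy its acknowledgments.

By the observation above, our cost is at most $(1+2W\eta)\,r\,\mathrm{OPT}(b)$. Applying the observation again, to the true input translated by $2\eta$, gives $\mathrm{OPT}(b)\le(1+2W\eta)\,\mathrm{OPT}(a)$.

*Part 2.* Run the given algorithm until the first time $\tau$, if there is one, at which a prediction is seen to be wrong. Acknowledge at $\tau$. From then on, acknowledge whenever the pending latency reaches $1$.

The history before $\tau$ is also a history with exact predictions for another input, consisting of the packets before $\tau$ and at most $k$ announced packets. That input has optimum at most $V(0,\tau)+1+k$. The cost before $\tau$ is therefore at most $2V(0,\tau)+2+2k$. By (F4), the remaining cost is at most $1+2V(\tau,\infty)$, and the total is at most $2\,\mathrm{OPT}+2k+3$. □
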